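# Size Lower Bounds for Transformations of the Grammar Cost Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft local consistencies can be enforced on a global cost function by dynamic programming over a DAG-filter, or by propagation on a decomposition. For the Grammar cost function with $n$ variables and rule set $P$, Allouche et al. gave a DAG-filter with $O(|P|n^3)$ vertices and tested it on well-formed parentheses. We study how much smaller such representations can be.

We first show that parentheses of two types, combined with unary costs, simulate every fixed context-free grammar with a constant-factor increase in arity. We then prove three unconditional lower bounds. DAG-filters built from $\min$ on identical scopes and $\oplus$ on disjoint scopes need $\Omega(|P|n^3)$ vertices in the worst case, and $\Omega(n^3)$ vertices for parentheses of two or more types. For one fixed grammar, every decomposition of the hard constraint into tables or clauses needs size $\Omega(n^3/\log^{12}n)$ if arc consistency or unit propagation is to detect infeasibility. Finally, Berge-acyclic decompositions for $k\ge2$ types of parentheses need size at least $k^{2n/9}$.

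## 1. Introduction

Solvers for Cost Function Networks (CFNs) obtain lower bounds by moving costs between functions with Equivalence Preserving Transformations (EPTs). A global cost function is useful in this setting only if it can still be minimized after unary costs have been moved into it.

Allouche et al. [1] describe two representations with this property: DAG-filters, and Berge-acyclic networks of small cost functions. Their main example of the first kind is the Grammar cost function, whose filter follows the CYK parser and has cubic size. On their well-formed parentheses benchmark, this filter is slow to propagate. The decomposition they compare it with is cyclic and filters poorly. Since parentheses can be recognized in linear time, one may hope for a better representation of either kind.

In this paper, we show that unary costs make this language as hard as any other context-free language. Parentheses of two types on $O(n)$ variables simulate any fixed grammar on $n$ variables. The closest earlier results are Greibach's hardest context-free language [10], in which each position offers a choice among *strings* of brackets, and the theorem of Katsirelos et al. [12] that propagating deterministic grammars is as hard as general parsing. Our target is the plain language of parentheses, where each variable chooses a single bracket.

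We then determine the size of DAG-filters with the aggregators $\min$ and $\oplus$ up to a constant factor. The $O(|P|n^3)$ bound of [1] is optimal in the worst case, and $\Theta(n^3)$ is the exact order for their benchmark. The filter may split the variables in any way, not only into intervals.

For decompositions, Quimper and Walsh [17] showed that $O(n^3)$ clauses suffice to propagate the hard constraint of a fixed grammar. We prove that this is optimal up to a polylogarithmic factor. The same lower bound holds for decompositions of parentheses on which Virtual Arc Consistency (VAC) always reaches the optimum. If the decomposition must be Berge-acyclic, its size becomes exponential.

The earlier evidence for a cubic barrier that we know of is conditional. Lee [15] reduces Boolean matrix multiplication to parsing. Abboud et al. [2] reduce the detection of $3j$-cliques on $d$ vertices to parsing about $d^{j+1}$ letters, which loses a factor $n^\varepsilon$ for each fixed $j$. Bessiere et al. [4] obtain unconditional bounds for other constraints by translating decompositions into monotone circuits, but the polynomial overhead of that translation is too large for a cubic bound. We give a clique encoding that loses only logarithmic factors, and we analyze propagation directly.

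Section 2 fixes the definitions and Section 3 proves the simulation theorem. Sections 4, 5 and 6 treat DAG-filters, general decompositions and Berge-acyclic decompositions. Section 7 concludes.

## 2. Background

### 2.1. Cost function networks

A cost function maps the tuples over its *scope* to $\{0,\dots,\top\}$. A CFN is a set of cost functions, combined by addition $\oplus$, that includes a constant function $W_\varnothing$. We take $\top=+\infty$. A *constraint* is a cost function with values in $\{0,\top\}$.

A 1-EPT moves cost between a function and a unary function [7]. A sequence of 1-EPTs therefore changes a global cost function by a sum of unary functions. A *reformulation* of a CFN is obtained by 1-EPTs and by moves to or from $W_\varnothing$. These may have rational amounts and may be applied simultaneously, provided that all resulting costs are non-negative.

**Definition 1 (VAC [6]).** For a CFN $N$, let $\mathit{Bool}(N)$ be the constraint network that allows exactly the zero-cost tuples of each function with non-empty scope. $N$ is *VAC* if arc consistency on $\mathit{Bool}(N)$ empties no domain.

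Every CFN with a finite optimum has a VAC reformulation, for instance the one given by optimal soft arc consistency [6].

### 2.2. Grammar cost functions

For a language $L$ over an alphabet $\Sigma$, let $L_n$ be its set of words of length $n$. We identify these words with tuples over $n$ variables of domain $\Sigma$.

**Definition 2.** A cost function *represents* $L$ on $n$ variables if its zero-cost tuples are exactly the words of $L_n$.

The hard Grammar constraint represents the language of its grammar. So does $\mathrm{W\_Grammar}^{var}$, which returns the Hamming distance to $L_n$ [1, 13].

We write $\mathrm{Par}_k$ for the language of well-formed parentheses of $k$ types, and consider it only at even lengths. The benchmark of [1, Section 9.3] uses $\mathrm{Par}_3$. If $T$ is a string of opening brackets, $\overline T$ denotes the string that closes it.

### 2.3. DAG-filters and network-decompositions

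**Definition 3 (DAG-filter [1]).** A *DAG-filter* for $W$ is a directed acyclic graph of cost functions with root $W$. Its leaves have arity at most one. Each internal vertex is either the $\oplus$ of children whose scopes partition its scope, or the $\min$ of children that have the same scope as it does.

These are the two aggregators proved safe in [1, Section 4]. The general definition given there admits others, which we do not consider. The number of children of a vertex is unrestricted.

**Definition 4 (Network-decomposition [1]).** A *decomposition* of $W$ is a CFN on the scope of $W$ and some extra variables, whose cost, minimized over the extra variables, equals $W$. Its *size* is its number of values plus the number of finite-cost tuples of its functions. It is *Berge-acyclic* if its variable–function incidence graph is a forest.

Our lower bounds on decompositions need no restriction on arity.

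## 3. Simulating Grammars by Parentheses

Unary costs can single out some of the zero-cost tuples of a function. We use the selected tuples to encode another language.

**Definition 5 (Simulation).** A cost function $W$ *simulates* $L_n$ if one can choose

- a subdomain for each variable,
- a sum $U$ of integer-valued unary functions, and
- for some variable–value pairs, one *label* $(t,a)\in\{1,\dots,n\}\times\Sigma$,

with the following properties. Here $Z$ is the set of zero-cost tuples of $W$ within the subdomains, and $F=\{y\in Z: U(y)=0\}$.

1. $U(y)\ge0$ for all $y\in Z$.
2. For each $t$, every $y\in F$ contains exactly one pair with a label of the form $(t,a)$. These labels *spell* a word of length $n$.
3. The words spelled by $F$ are exactly those of $L_n$.

After a constant is added to each unary term, $U$ can be moved into $W$ by 1-EPTs. A function that represents $L$ on $n$ variables simulates $L_n$ with $U=0$.

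**Theorem 1.** *For every context-free language $L$ there is a constant $c_L$ with the following property. For all $n\ge1$, $k\ge2$ and even $m\ge c_Ln$, every cost function that represents $\mathrm{Par}_k$ on $m$ variables simulates $L_n$. The unary terms of $U$ are bounded by $O(n^4)$ in absolute value.*

We use only round and square brackets. The difficulty is that each variable is chosen separately, whereas a grammar rule must change several brackets together. We first build stack operations that are performed entirely or not at all.

### 3.1. Optional stack operations

Fix $h\ge2$. A *token* is a string $T=T_1\cdots T_{2h}$ of opening brackets such that

$$T_{h-p}\ne T_{h+p}\qquad(1\le p<h).\tag{1}$$

Its first $h$ letters and its last letter can be chosen freely. Let $T'$ and $T''$ be its first and second halves.

A *zone* with closing text $c_1\cdots c_h$ and opening text $o_1\cdots o_h$ is a sequence of $h$ variables with subdomains $\{c_p,o_p\}$. It is *pure* in a tuple if it reads one of its two texts. A *fixed* string is a sequence of variables with singleton subdomains. We define two operations.

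- $\mathrm{push}(T)$ is the fixed string $T'$, followed by a zone with closing text $\overline{T'}$ and opening text $T''$.
- $\mathrm{pop}(T)$ is a zone with closing text $\overline{T''}$ and opening text $T'$, followed by the fixed string $\overline{T'}$.

If its zone is pure, an operation is in one of two states. It is *idle* if it reads $T'\overline{T'}$. It is *active* if it reads $T$ (for a push) or $\overline T$ (for a pop). The first letter of the zone tells which state holds.

**Lemma 1.** *In a well-formed word within the subdomains, every zone consists of some closing brackets followed by some opening brackets.*

*Proof.* Otherwise some $o_p$ is immediately followed by $c_{p+1}$, and these two brackets must have the same type. In a push their types are those of $T_{h+p}$ and $T_{h-p}$. In a pop they are those of $T_p$ and $T_{2h-p}$. Both cases contradict (1). ∎

**Example 1.** Let $h=2$ and let $T$ be `(([(`. Then $\mathrm{push}(T)$ has four assignments: the idle `(())`, the active `(([(`, the ill-formed `(([)`, and the impure `(()(`. The last one will be excluded by unary costs.

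### 3.2. Simulating derivations

*Proof of Theorem 1.* Take a grammar for $L\setminus\{\varepsilon\}$ in Greibach normal form [9], with start symbol $A_0$. Every rule has the form $A\to aB_1\cdots B_q$, where $a$ is a terminal, the $B_j$ are non-terminals and $q\ge0$.

For a large enough constant $h$, give each non-terminal its own token, ending in a square bracket. Add two distinct *control* tokens ending in a round bracket. We write $C_t$ for the first control token if $t$ is even and for the second if $t$ is odd.

The sequence of variables starts with the fixed string $A_0C_0$. Then, for each step $t=1,\dots,n$ in turn and each rule $A\to aB_1\cdots B_q$, it contains the *gadget*

$$\mathrm{pop}(C_{t-1})\ \ \mathrm{pop}(A)\ \ \mathrm{push}(B_q)\cdots\mathrm{push}(B_1)\ \ \mathrm{push}(C_t)\ \ \mathrm{check},$$

where check is the fixed string `)(`. It ends with the fixed string $\overline{C_n}$. This uses $O(n)$ variables, and fixed copies of `()` bring the length to $m$.

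Let $y$ be a well-formed word within these subdomains. We define three sums of unary functions, each of which is non-negative on $y$ when the previous ones vanish. Below, $\mathbf 1[\cdot]$ denotes an indicator.

*Pure zones.* Let

$$\Phi_1=\sum_{\text{zones}}\bigl(\mathbf 1[\text{last letter opens}]-\mathbf 1[\text{first letter opens}]\bigr).$$

By Lemma 1, $\Phi_1(y)$ is the number of impure zones.

*Whole gadgets.* Suppose that $\Phi_1(y)=0$, and read $y$ with a stack of unmatched opening brackets. All tokens have the same length. Hence, between operations, the stack is a sequence of tokens, and an active $\mathrm{pop}(T)$ requires $T$ to be on top. A check leaves the stack unchanged and requires a control token on top. Every gadget therefore starts and ends with a control token on top.

In gadget $g$, let $\alpha_g,\beta_g,\gamma_{g,j},\delta_g$ indicate that $\mathrm{pop}(C_{t-1})$, $\mathrm{pop}(A)$, $\mathrm{push}(B_j)$ and $\mathrm{push}(C_t)$, respectively, are active. We define each indicator as a unary function of the first letter of its zone. They satisfy three inequalities.

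- $\beta_g\le\alpha_g$, since $A$ cannot be popped while a control token is on top.
- $\gamma_{g,j}\le\delta_g$, since otherwise the check would find a non-terminal on top.
- $\sum_{g'\le g}(\delta_{g'}-\alpha_{g'})\ge0$, since this sum is one less than the number of control tokens on the stack after gadget $g$.

Let

$$\Phi_2=\sum_g\Bigl((\alpha_g-\beta_g)+\sum_j(\delta_g-\gamma_{g,j})+\sum_{g'\le g}(\delta_{g'}-\alpha_{g'})\Bigr).$$

Then $\Phi_2(y)\ge0$. Equality holds exactly when, in each gadget, the operations are all idle or all active.

*One rule per step.* Suppose also that $\Phi_2(y)=0$. An active gadget of step $t$ needs $C_{t-1}$ on top and leaves $C_t$ there. So each step has at most one active gadget, and $\Phi_3=n-\sum_g\alpha_g$ is non-negative on $y$.

If $\Phi_3(y)=0$, each step applies exactly one rule to the topmost non-terminal, and no non-terminal remains at the end. The rules thus form a leftmost derivation of a word of $L_n$. Conversely, activating the gadgets of any such derivation gives a well-formed word on which all three sums vanish.

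Choose an integer $M=O(n^2)$ that exceeds $|\Phi_2|+|\Phi_3|$ on all tuples within the subdomains, and put

$$U=M^2\Phi_1+M\Phi_2+\Phi_3.$$

The first non-zero $\Phi_i$ determines the sign of $U$. Hence $U(y)\ge0$, with equality exactly on the encodings of derivations. Finally, in the gadget for step $t$ and rule $A\to aB_1\cdots B_q$, give the label $(t,a)$ to the variable–value pair that sets $\alpha_g=1$. ∎

The construction takes $O(m)$ arithmetic operations, so it also transfers algorithms.

**Corollary 1.** *Suppose that the hard $\mathrm{Par}_2$ constraint on $m$ variables can be minimized in $f(m)$ operations after arbitrary 1-EPTs. Then, for every fixed grammar, $\mathrm{W\_Grammar}^{var}$ on $n$ variables can be minimized in $f(O(n))+O(n)$ operations after arbitrary 1-EPTs.*

*Proof.* Let $u_1,\dots,u_n$ be the unary functions added by the EPTs. We may assume that each has a finite minimum, and shift this minimum to $0$. We must then minimize $\sum_t u'_t(w_t)$ over $w\in L_n$, where $u'_t(a)=\min\{u_t(a),1\}$. In the simulation, put cost $u'_t(a)$ on each pair labelled $(t,a)$, and add $(n+1)U$. Tuples of $F$ cost at most $n$ and all others cost more. The minimum is therefore the required value if $L_n\neq\varnothing$, and exceeds $n$ otherwise. ∎

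## 4. The Size of DAG-Filters

Our argument exchanges parts of two computations, as in the monotone lower bounds of Schnorr [19] and of Jerrum and Snir [11]. Fix a DAG-filter for $W$. A *support* of a zero-cost tuple $y$ is a subgraph built from the root: we keep all children of each $\oplus$-vertex, and one child of each $\min$-vertex that has cost zero on $y$.

**Lemma 2.** *Let $W$ simulate $L_n$, and let $y,y'\in F$ have supports that share a vertex $v$. Replacing the values of $y$ by those of $y'$ on the scope of $v$ gives a tuple of $F$.*

*Proof.* Call this tuple $z$, and follow a path of the support of $y$ from $v$ up to the root. The vertex $v$ has cost zero on $z$. Each $\min$-vertex on the path inherits cost zero from its child. So does each $\oplus$-vertex, because $z$ agrees with $y$ on the scopes of its other children. Thus $z\in Z$.

The opposite exchange gives a tuple $z'\in Z$. As $U$ is a sum of unary functions, $U(z)+U(z')=U(y)+U(y')=0$. Both terms on the left are non-negative, so $U(z)=0$. ∎

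We now need a language in which few exchanges are possible. Let $K^1$ consist of the words

$$0^p\,a_1\,0^q\,a_2\,0^q\,a_3\,0^r\,a_4\,0^r\,a_5\,0^p\,a_6\,0^s\qquad(p,q,r,s\ge0).$$

It is generated by

$$S\to S0\mid Xa_6,\quad X\to0X0\mid a_1Qa_3Ra_5,\quad Q\to0Q0\mid a_2,\quad R\to0R0\mid a_4.$$

Let $K^\kappa$ be the union of $\kappa$ copies of $K^1$, each with its own six *markers* $a_1,\dots,a_6$. It has a grammar in Chomsky normal form with $O(\kappa)$ rules, and it has $\kappa\binom{\lfloor n/2\rfloor}{3}$ words of length $n$.

**Theorem 2.** *Every DAG-filter for a cost function that simulates $K^\kappa_n$ has at least $\kappa\binom{\lfloor n/2\rfloor}{3}$ vertices of type $\oplus$.*

*Proof.* The positions $i_1,\dots,i_6$ of the markers satisfy

$$i_2=\frac{i_1+i_3}{2},\qquad i_4=\frac{i_3+i_5}{2},\qquad i_6=i_1+i_5.$$

Call a set of markers *decisive* if their positions, as linear forms in $(i_1,i_3,i_5)$, have rank three. The labels of a decisive set determine the copy and all six positions, and hence the word.

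The non-decisive sets are those with at most two markers, together with $\{a_1,a_2,a_3\}$, $\{a_3,a_4,a_5\}$ and $\{a_1,a_5,a_6\}$. No two of these sets cover all six markers. So the complement of a non-decisive set is decisive.

For each word $w$, choose a tuple $y_w\in F$ that spells it, and a support of $y_w$. Call a vertex of this support decisive if the labels of $y_w$ in its scope include a decisive set of markers. The root is decisive and no leaf is. There is therefore a decisive vertex $v_w$ with no decisive child in the support. It is a $\oplus$-vertex, since a $\min$-vertex has the same scope as its children.

Suppose that $v_w=v_{w'}$, and let $u$ be a child of this vertex. Then $u$ lies in both supports. By Lemma 2, replacing $y_w$ by $y_{w'}$ on the scope of $u$ gives a tuple of $F$. Since $u$ is not decisive for $w$, the markers of $w$ outside its scope form a decisive set. The new tuple therefore still spells $w$. It follows that $y_w$ and $y_{w'}$ carry the same set of labels in the scope of $u$.

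This holds for every child, so $y_w$ and $y_{w'}$ carry the same labels in the scope of $v_w$. These labels determine the word, and $w=w'$. Thus $w\mapsto v_w$ is injective. ∎

**Corollary 2.** *The $O(|P|n^3)$ bound of [1] on the number of vertices of a DAG-filter for $\mathrm{W\_Grammar}^{var}$ is optimal in the worst case. For every fixed $k\ge2$, the smallest DAG-filter for $\mathrm{Par}_k$ on $n$ variables has $\Theta(n^3)$ vertices, both for the hard constraint and for the Hamming distance.*

*Proof.* For the first claim, apply Theorem 2 to $K^\kappa$ with $|P|=\Theta(\kappa)$. For the second, Theorem 1 shows that both functions simulate $K^1_{n'}$ with $n'=\Omega(n)$. The upper bounds are given by the CYK filter [1, Section 5.1], with mismatch cost $\top$ in the hard case. ∎

With one type of parenthesis, an automaton with $O(n)$ states can count the open brackets. This gives a DAG-filter with $O(n^2)$ vertices [1, Section 5.3]. By Theorem 2, the condition $k\ge2$ in Theorem 1 is therefore necessary.

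## 5. Local Consistency and the Size of Decompositions

Propagation may revisit the constraints of a decomposition many times, so Section 4 does not apply to it. We describe it by Horn rules.

**Definition 6 (Propagation system).** A *propagation system* has a finite set of *atoms*, including some *input* atoms and an atom *fail*. It also has *rules* $B\to g$, which derive the atom $g$ once all atoms of $B$ have been derived. The set $B$ may be empty and cycles are allowed.

The system *checks* a set of tuples if it has one input atom per variable–value pair and, starting from the atoms of any set of removed values, it derives *fail* exactly when every tuple uses a removed value.

Arc consistency on a constraint network of size $s$ is such a system. It has an atom for the deletion of each value and of each allowed tuple, and $O(s^2)$ rules. A tuple is deleted with any of its values, a value is deleted when all its tuples in some constraint are, and an empty domain gives *fail*. Unit propagation on clauses is also such a system, with one atom per literal.

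### 5.1. A lower bound for cliques

The next lemma adapts the sunflower argument of Razborov [18] and of Alon and Boppana [3] to rules with cycles. A *$p$-sunflower* is a family of $p\ge2$ distinct sets whose pairwise intersections all equal one set, its *kernel*. Any family of more than $6!\,(p-1)^6$ sets of size six contains a $p$-sunflower [8].

**Lemma 3.** *Consider a propagation system with $M$ atoms and $R$ rules, whose input atoms are the edges of the complete 6-partite graph with parts of size $d\ge2$. Suppose that it derives* fail *from a set of removed edges exactly when the remaining graph has no 6-clique. Then $M=\Omega\bigl(d^6/\log^6(Rd)\bigr)$.*

*Proof.* For each of the $d^6$ cliques $Q$ of size six, run the system after removing all edges not contained in $Q$. Let $\mathcal A_g$ be the set of cliques for which atom $g$ is not derived. Then:

- $\mathcal A_{\mathit{fail}}$ contains all cliques;
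- for an edge $e$, every clique of $\mathcal A_e$ contains $e$;
- for a rule $B\to g$, we have $\mathcal A_g\subseteq\bigcup_{g'\in B}\mathcal A_{g'}$.

Put $\theta=5!/5^5$, and choose $p=O(\log(Rd))$ with $p\geq 2$ and $R(d+1)^6(1-\theta)^p<\theta$. Assume, for a contradiction, that $6!\,p^6M\le d^6$.

Let $\mathcal U$ initially contain all cliques. While some $Q\in\mathcal A_g\cap\mathcal U$ belongs to no $p$-sunflower inside $\mathcal A_g\cap\mathcal U$, delete $Q$ from $\mathcal U$ and charge it to $g$. The cliques charged to one atom contain no $p$-sunflower, because the first of its members to be deleted would not have been eligible. Fewer than $d^6$ cliques are therefore deleted, and the final set $\mathcal U$ is non-empty.

Let $\mathcal K_g$ be the set of kernels of $p$-sunflowers in the final set $\mathcal A_g\cap\mathcal U$. Kernels have at most five vertices, and every clique of $\mathcal A_g\cap\mathcal U$ contains a member of $\mathcal K_g$.

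Colour the vertices independently and uniformly with five colours, and remove the monochromatic edges. No 6-clique remains. Call a vertex set *rainbow* if its colours are distinct. A set of at most five vertices is rainbow with probability at least $\theta$, even after conditioning on distinct colours for some of its vertices.

Call an atom $g$ *alive* if some member of $\mathcal K_g$ is rainbow. Then *fail* is alive with probability at least $\theta$. A removed edge $e$ is never alive, since all members of $\mathcal K_e$ contain $e$.

Consider a rule $B\to g$ and a kernel $J\in\mathcal K_g$, with sunflower $Q_1,\dots,Q_p$. Each $Q_i$ lies in $\mathcal A_{g'}\cap\mathcal U$ for some $g'\in B$, so it contains some $J_i\in\mathcal K_{g'}$. The sets $J_i\setminus J$ are pairwise disjoint. Given any distinct colours on $J$, the events "$J_i$ is rainbow" are thus independent, and each has probability at least $\theta$. Hence

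$$\Pr[J\text{ is rainbow and no atom of }B\text{ is alive}]\le(1-\theta)^p.$$

There are at most $R(d+1)^6$ choices of a rule and a kernel. By the choice of $p$, there is a colouring in which *fail* is alive and every rule with an alive conclusion has an alive premise. For this colouring, the atoms that are not alive include the removed edges and are closed under the rules. So *fail* is not derived, a contradiction. ∎

### 5.2. Arc consistency and unit propagation

We use a variant $H$ of Greibach's language [10]. An *item* is a flag, $0$ or $1$, followed by a string of round and square brackets. A *block* is a sequence of items followed by $\#$. A sequence of blocks belongs to $H$ if one can select an item with flag $1$ in each block so that the selected strings concatenate to a well-formed word. A pushdown automaton can guess the selection, so $H$ is context-free.

**Lemma 4.** *Let $d=2^b$ with $b\ge1$. There is a word of length $O(d^2\log^2d)$, with one undetermined flag for each edge of the graph of Lemma 3, that belongs to $H$ exactly when the edges with flag $1$ contain a 6-clique.*

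*Proof.* Write bits as opening brackets. A *register* is a string of $2b$ bits, and holds two vertex numbers. A sequence of blocks *implements* a relation $\rho$ on registers if, from any stack $\sigma x$ with a register $x$ on top, the selections without mismatch lead exactly to the stacks $\sigma y$ with $(x,y)\in\rho$. We use three constructions, in which all flags are $1$ unless stated otherwise.

*Start.* A block with all items $\overline x$, followed by a block with all items $y$, implements the full relation.

*Test.* Suppose that a sequence implements $\rho$. Put in front of it a block with all items $\overline x\,x$, whose flags are the edges between two given parts of the graph. This restricts $\rho$ to the pairs in which $x$ is an edge with flag $1$.

*Swap.* Let $x[i\leftarrow\beta]$ be $x$ with bit $i$ replaced by $\beta$. Fix positions $i$ and $j$, and place a sequence implementing $\rho$ between the two blocks

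$$\bigl\{\ \overline x\cdot x_i\beta\cdot x[i\leftarrow\beta]\ \bigr\}_{x,\beta}\qquad\text{and}\qquad\bigl\{\ \overline{y[j\leftarrow\alpha]}\cdot\overline{\alpha y_j}\cdot y\ \bigr\}_{y,\alpha}.$$

The first block leaves the bits $x_i\beta$ under the register, and the second forces $\alpha=x_i$ and $\beta=y_j$. The new relation contains $(x,y)$ exactly when exchanging bit $i$ of $x$ with bit $j$ of $y$ gives a pair of $\rho$.

With $b$ swaps we can exchange a vertex number of $x$ with one of $y$. Let $v_i$ denote a vertex of part $i$. Starting from $x=(v_1,v_2)$ and $y=(v_3,v_4)$, four such exchanges make the first register hold, in turn,

$$(v_1,v_2),\quad(v_1,v_3),\quad(v_1,v_4),\quad(v_2,v_4),\quad(v_2,v_3).$$

Nesting five tests and $4b$ swaps around the start construction therefore implements the relation stating that these five pairs are edges.

Build the same sequence from $(v_3,v_4)$ to $(v_5,v_6)$, and from $(v_5,v_6)$ to $(v_1,v_2)$. Together, the three sequences test each of the fifteen pairs of parts once. Concatenate them between a first block with all items $xx$ and a last block with all items $\overline x\,\overline x$. These two blocks force the final register to equal the initial one. A well-formed selection thus exists exactly when there is a 6-clique.

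There are $O(b)$ blocks, each with at most $2d^2$ items of length $O(b)$. ∎

**Theorem 3.** *Every propagation system with $n^{O(1)}$ rules that checks $H_n$ has $\Omega(n^3/\log^{12}n)$ atoms. In particular, a decomposition of the Grammar constraint for $H$ into tables or clauses has size $\Omega(n^3/\log^{12}n)$ if arc consistency or unit propagation detects every infeasible restriction of the domains.*

*Proof.* Take the largest $d=2^b$ for which the word of Lemma 4 has length at most $n$. Then $d^2=\Theta(n/\log^2n)$. Pad the word to length $n$ with empty items of flag $0$.

Add $O(n)$ rules without premises that fix all its determined letters and leave the domain $\{0,1\}$ to each undetermined flag. Identify the removal of an edge with the removal of value $1$ from its flag. By Lemma 4, the system now satisfies the hypothesis of Lemma 3. It has $\Omega(d^6/\log^6n)=\Omega(n^3/\log^{12}n)$ atoms.

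A decomposition of size $s\le n^3$ gives a system with $O(s+n)$ atoms and polynomially many rules, which proves the second claim. ∎

Thus the decomposition of Quimper and Walsh [17] is optimal up to a polylogarithmic factor. For clausal encodings of polynomial size, the bound even applies to the number of Boolean variables.

### 5.3. Virtual arc consistency

Call a decomposition *VAC-exact* if, whatever unary costs (rational or $\top$) are added on the original variables, every VAC reformulation has $W_\varnothing$ equal to the optimum. Berge-acyclic decompositions have this property [1, Section 7.2].

**Corollary 3.** *For $k\ge2$, every VAC-exact decomposition of a cost function that represents $\mathrm{Par}_k$ on $n$ variables has size $\Omega(n^3/\log^{12}n)$.*

*Proof.* By Theorem 1, the function $W$ simulates $H_{n'}$ with $n'=\Omega(n)$. For a small rational $\varepsilon>0$, the minimizers of $W+\varepsilon U$ within the subdomains are the tuples of $F$. Add these unary costs to the decomposition, shifted to be non-negative and with cost $\top$ outside the subdomains. Let $N$ be a VAC reformulation. Its bound $W_\varnothing$ is the optimum.

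Now remove some values of the original variables by giving them cost $\top$. If a tuple of $F$ remains, its optimal extension is a solution of $\mathit{Bool}(N)$, and arc consistency empties no domain. Conversely, if no domain is emptied, the restricted network is VAC. By exactness its optimum is still $W_\varnothing$, so a tuple of $F$ remains.

Arc consistency on $\mathit{Bool}(N)$ therefore checks $F$. Add an input atom for each label, with rules that remove the pairs carrying that label. This takes $O(n)$ atoms and rules, and the resulting system checks $H_{n'}$. Apply Theorem 3. ∎

## 6. The Size of Berge-acyclic Decompositions

The decomposition tested in [1, Section 9.3] has cycles. We show that no decomposition of polynomial size can avoid them. The proof combines the rectangle method for structured representations [5, 16] with the averaging over shifts used in communication complexity [14].

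**Theorem 4.** *For $k\ge2$ and even $n\ge2$, every Berge-acyclic decomposition of a cost function that represents $\mathrm{Par}_k$ on $n$ variables has size at least $k^{2n/9}$.*

*Proof.* The incidence forest has a vertex $z$ whose deletion leaves components with at most $n/2$ original variables each. Treat $z$ as one more component. Some union of components contains a set $T$ of original variables with $n/3\le|T|\le2n/3$.

Choose a zero-cost extension of each well-formed word. Its *trace* is the value of $z$ if $z$ is a variable, and the tuple on the scope of $z$ if $z$ is a function. The number of traces is at most the size of the decomposition. If two words have the same trace, their extensions can be combined component by component. The word that follows the first on $T$ and the second elsewhere is then well-formed.

For each odd $c<n$, pair positions $i$ and $j$ when $i+j\equiv c\pmod n$. This is a non-crossing perfect matching, made of nested pairs in $[1,c-1]$ and nested pairs in $[c,n]$. These $n/2$ matchings partition the pairs formed by an odd and an even position.

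Let $\lambda$ and $\mu$ be the fractions of the odd and of the even positions that lie in $T$. Their mean $\nu$ lies in $[1/3,2/3]$. The fraction of odd–even pairs separated by $T$ is

$$\lambda+\mu-2\lambda\mu\ \ge\ 2\nu(1-\nu)\ \ge\ 4/9.$$

Some matching therefore has at least $2n/9$ separated pairs.

Place brackets along this matching, with a fixed type on the unseparated pairs and arbitrary types on the others. This gives at least $k^{2n/9}$ well-formed words. Combining two different ones across $T$ preserves the matching and creates a pair with different types. Their traces are thus all distinct. ∎

A chain of extra variables that stores the stack gives a Berge-acyclic decomposition of size $k^{O(n)}$, for both the hard constraint and the Hamming distance. The exponent is therefore tight up to a constant factor.

## 7. Conclusion

We have established four results on the Grammar cost function. First, unary costs let parentheses of two types simulate every fixed grammar with linear overhead, and one type does not suffice. Second, the CYK filter is optimal up to a constant factor among DAG-filters based on $\min$ and $\oplus$, already for parentheses. Third, decompositions need nearly cubic size, for a fixed hard Grammar constraint under arc consistency and for parentheses under VAC. Fourth, Berge-acyclic decompositions of parentheses of two or more types need exponential size.

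These lower bounds concern the stated representations. They do not exclude subcubic algorithms based on matrix multiplication [20], and they do not cover linear programming bounds.

Theorem 1 uses finite unary costs. We do not know whether domain restrictions alone suffice, which would extend Theorem 3 to the hard parentheses constraint. It also remains to decide whether the logarithmic factor in Theorem 3 can be removed, and whether Corollary 3 has a nearly matching upper bound.
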